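# Almost Sure Convergence of Plug-and-play Proximal Block Coordinate Descent with a Learned Basis: A Worst-Case Smoothness Threshold Quadratic in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug-and-play proximal block coordinate descent (PnP-PBCD) method of Liu and Yu splits a hyperspectral image into group sparse anomalies and a rank-$r$ background with a learned orthogonal basis. For proximal denoisers with $C^2$ potentials, its accumulation points are stationary. Since the data are noisy, one may hope to upgrade this to convergence for almost every image. We show that this is impossible for $r\ge4$. We construct a denoiser with a strongly convex potential of class $C^{r(r-3)/2}$ for which, from suitable initial points, the background oscillates forever for almost every image in an open set. For the converse we assume the relaxed $\ell_p$ penalty, positive proximal parameters and at least as many pixels as bands. Then $C^s$ potentials with $s\ge2$ and $s>r(r-1)/2$ make the background and the anomalies converge for almost every image, from every initial point. In this setting the smoothness needed to guarantee almost sure convergence is therefore $r^2/2+O(r)$.

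**Keywords**: Plug-and-play, proximal block coordinate descent, hyperspectral anomaly detection, counterexample, Sard's theorem, Kakeya sets.

**Mathematics Subject Classification**: 90C26, 68U10, 58K05.

## 1 Introduction

Many detectors for hyperspectral images (HSIs) fit a low-rank background and report the pixels that it fails to explain. The coefficients of the background in a spectral basis are called eigenimages, and they can be cleaned by an ordinary image denoiser [20]. Liu and Yu [11] combine the proximal denoiser of Hurault et al. [8, 9] with a group sparsity penalty, and they learn the basis during the iteration. They prove that all accumulation points of the resulting PnP-PBCD method are stationary; see [12] for a related destriping model. This leaves open whether the output converges.

The usual route to convergence is the Kurdyka–Łojasiewicz (KL) property [2], which is also used in recent plug-and-play analyses [13, 14]. It holds for definable functions, but not for all $C^2$ functions. Without it, gradient flows [1], block coordinate descent [4], gradient methods [3] and splitting methods [16] can fail to converge. These examples are built for one objective function at a time.

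An example with one exceptional image would say little here, because the model in [11] contains Gaussian noise. Random linear perturbations usually remove degeneracy [6, 15]. For instance, by Sard's theorem, almost every linear perturbation of a $C^2$ function has isolated critical points, and then bounded descent sequences converge. A failure on an open set of linear perturbations is known for stochastic subgradient descent [10], but it concerns convergence to a nonminimal point.

In this paper we show that noise does not rescue PnP-PBCD, and that the learned basis is the reason. Rotating the basis and the eigenimages together leaves the background unchanged. The data therefore do not see the $r(r-1)/2$ rotation angles, although the denoiser does. We obtain the following results.

- For $r\ge4$, take any rank-$r$ image whose nonzero singular values are not all equal. We construct a proximal denoiser with a strongly convex $C^{r(r-3)/2}$ potential such that, from suitable initial points, the background fails to converge for almost every nearby image (Theorem 4.3). This holds for all four penalties and all parameter values in [11]. For the MCP and SCAD penalties, a variant makes the anomalies oscillate too (Corollary 4.4).

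- For the relaxed $\ell_p$ penalty used in the experiments of [11], with positive proximal parameters and at least as many pixels as bands, we prove a converse. If the potentials are $C^s$ with $s\ge2$ and $s>r(r-1)/2$, the background and the anomalies converge for almost every image (Theorem 5.3). No KL property is assumed.

- In that setting, the two results determine the required smoothness up to an additive $r$. In particular, the $C^2$ hypothesis of [11] guarantees almost sure convergence for $r\le2$ and does not for $r\ge4$.

In the example, the iteration performs an endless bisection on a real number determined by the image. It stores the binary digits in the rotation angles, and each digit costs one oscillation of the background. Spreading digits over several variables to gain smoothness comes from the classical counterexamples to Sard's theorem [7, 17]. The new point is to make a descent method compute the digits. The converse combines Yomdin's quantitative Sard lemma [18] with Córdoba's argument for planar Kakeya sets [5].

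Section 2 recalls the model and the method. Section 3 builds the bisection, and section 4 places it inside a denoiser. Section 5 proves the converse, and section 6 concludes.

## 2 Optimization Model and the PnP-PBCD Method

### 2.1 Notations

We work with mode-3 unfoldings. An HSI with $N$ pixels and $n_3$ bands is a matrix $O\in\mathbb R^{n_3\times N}$. The anomaly matrix $S$ has columns $S_i$. The eigenimages $z_1,\dots,z_r$ are the rows of $Z\in\mathbb R^{r\times N}$. The basis $E\in\mathbb R^{n_3\times r}$ satisfies $E^\top E=I_r$. All norms are Euclidean or Frobenius unless stated otherwise, and $\operatorname{grad}$ is the Riemannian gradient. The constant $C$ may change from line to line.

### 2.2 Proximal denoisers

We call $\mathcal D=\mathrm{Id}-\nabla g$ an *admissible $C^s$ denoiser*, for an integer $s\ge2$, if $g\in C^s(\mathbb R^N)$ is nonnegative and coercive and $\nabla g$ is $L$-Lipschitz with $L<1$. Then $\mathcal D=\operatorname{prox}_\phi$ for a weakly convex prior $\phi\ge g$; see [8] or [11, Proposition 2.1]. Since $\mathcal D$ is a $C^{s-1}$ diffeomorphism and $\nabla\phi=\mathcal D^{-1}-\mathrm{Id}$, we have $\phi\in C^s$. The relaxation and the shift used in [11] preserve this class.

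### 2.3 The model and the iteration

For $\delta,\tau,\lambda>0$, the objective is
$$F(Z,E,S)=\frac\delta2\|EZ+S-O\|^2+\tau\sum_{i=1}^N\psi(\|S_i\|)+\Phi(Z),\qquad \Phi(Z)=\lambda\sum_{n=1}^r\phi_n(z_n).$$
The penalties in [11] are $\psi(t)=t$, the relaxed $\ell_p$ penalty $(t+\varepsilon)^p-\varepsilon^p$ with $0<p<1$ and $\varepsilon>0$, MCP and SCAD. All are concave and nondecreasing on $[0,\infty)$, with $\psi(0)=0<\psi(1)$. The last two are constant for large $t$.

Given $\alpha_S,\alpha_Z\ge0$ and $\alpha_E>0$, PnP-PBCD is the iteration
$$\begin{aligned}
S^{k+1}&\in\arg\min_S\ F(Z^k,E^k,S)+\tfrac{\alpha_S}2\|S-S^k\|^2,\\
E^{k+1}&\in\arg\min_{E^\top E=I_r}\ F(Z^k,E,S^{k+1})+\tfrac{\alpha_E}2\|E-E^k\|^2,\\
Z^{k+1}&\in\arg\min_Z\ F(Z,E^{k+1},S^{k+1})+\tfrac{\alpha_Z}2\|Z-Z^k\|^2.
\end{aligned}\tag{1}$$
For $\lambda=\delta+\alpha_Z$, the last update is one call of the denoiser per eigenimage. Our results allow any $\lambda>0$.

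## 3 Bisection by Descent

Fix integers $m\ge3$ and $M\ge3$. We construct functions $T_1,\dots,T_m$ on $\mathbb R^2$ such that descent on
$$G(y,q)=\sum_{i=1}^mT_i(y,q_i)-\theta y\tag{2}$$
computes the binary digits of $\theta$. Each $q_i$ runs down a staircase and is held back by dams. A dam opens when $y$ passes a gate. The coordinate then falls to the next dam, and this changes the slope of $G$ in $y$.

### 3.1 The construction

Let $j_0$ be a large integer, and put
$$K=2^{m+4},\qquad a_j=2^{-j},\qquad \ell_j=a_j^{1/(m-1/2)}.$$
In this section, constants depend only on $m$ and $M$, and $o(\cdot)$ refers to $j_0\to\infty$, uniformly in $j\ge j_0$.

**Cells.** A *cell* of level $j$ is an interval of length $6\ell_j$. A *block* of level $j$ is an interval of length $18\ell_j/(1-2\ell_m)$; note that $2\ell_m<1$. We split a block, from left to right, into
$$\text{cell of type 1},\quad\text{cell of type 2},\quad\text{block},\quad\text{cell of type 3},\quad\text{block},$$
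where the cells have level $j$ and the two blocks have level $j+m$.

Assign one of the $m$ axes to each $j\in\{j_0,\dots,j_0+m-1\}$. On this axis place a *root cell* of level $j-m$ and type 3, centered at $0$. Follow it by a block of level $j$, split recursively.

Each other cell $Q$ has a *predecessor* $Q^-$. For type 1, it is the cell immediately to the left of the block. For types 2 and 3, it is the cell of the previous type in the same splitting.

**Profiles.** Let $\omega$ be smooth, with $\omega=0$ on $(-\infty,0]$, $\omega=1$ on $[1,\infty)$, $\omega'>0$ on $(0,1)$ and $\omega(1/2)=1/2$. Put $\tilde\omega(u)=\omega((u+3)/6)$. Choose a smooth *dam* $\beta\ge0$, supported in $[-1,3]$ and nonincreasing on $[2,3]$, such that $V=\beta-\tilde\omega$ satisfies
$$uV'(u)>0\ \text{ on }(-3,1]\setminus\{0\},\qquad V''(0)>0,\qquad V\ge2K\ \text{ on }[1,2].$$
Then $-1\le V(0)\le0$. Fix $\varepsilon_0\in(0,1/2]$ with $\varepsilon_0\max\omega'\le\frac12\min_{[-2,-1]}\tilde\omega'$.

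**Gates.** Define
$$\begin{aligned}
t_{j,1}&=1-\frac1j,&\chi_{j,1}(y)&=\omega\big(j^3(y-t_{j,1})\big),\\
t_{j,i}&=-1-\frac1{3j+4-i},\quad&\chi_{j,i}(y)&=\omega\big(j^3(t_{j,i}-y)\big),\qquad i=2,3,4.
\end{aligned}$$
We have
$$t_{j,4}<t_{j,3}<t_{j,2}<t_{j+1,4}<-1,\qquad t_{j,1}<t_{j+1,1}<1.\tag{3}$$
Consecutive gate points are at distance of order $j^{-2}$, much more than the width $j^{-3}$ of a gate.

**The functions.** Let $Q$ have level $j$, type $i$ and center $p$, and put $u=(q-p)/\ell_j$. Symbols with a superscript $-$ refer to $Q^-$. Set $\mu_Q=2,-1,-1$ for $i=1,2,3$, respectively, and
$$\pi_Q=1-\chi_{j,i+1}-\chi_{j+m,1},\qquad \rho_Q(q)=\varepsilon_0\,\omega\Big(\frac{q-p^--\ell^-}{p-p^-}\Big)\big(1-\omega(u+2)\big).$$
For root cells set $\mu_Q=0$ and $\rho_Q=0$ instead. The *ramp* $\rho_Q$ is supported where $u^-\ge1$ and $u\le-1$. Define
$$T_Q(y,q)=a_j\Big[-(K-\mu_Qy)\,\omega(u+2)-\tilde\omega(u)+\pi_Q(y)\beta(u)-\chi_{j,i}(y)\rho_Q(q)\Big].\tag{4}$$
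The functions $T_1,\dots,T_m$ are the sums of the $T_Q$ over the respective axes.

Let $|y|\le2$. By the choice of $\varepsilon_0$, the function $T_Q$ without its dam term is nonincreasing in $q$. If $\pi_Q(y)=1$, then $T_Q$ decreases for $-2\le u\le0$ and increases for $0\le u\le1$. We call $-2\le u\le1$ the *well* of $Q$.

**Lemma 3.1.** *Each $T_i$ is of class $C^{m-1}$, and its $C^{m-1}$ norm on $[-M,M]\times\mathbb R$ tends to zero as $j_0\to\infty$. Moreover, $T_i(y,0)$ is constant for $|y|\le1/2$.*

*Proof.* Consider a derivative of order at most $m-1$ of a term of level $j$. If it involves $q$, it is bounded by $Ca_j\ell_j^{1-m}=C\ell_j^{1/2}$. At any point it is nonzero for at most three cells of that level. If it does not involve $q$, it is bounded by $Cj^{3m}a_j$, and there are at most $3\cdot2^{j/m}$ cells of level $j$. Both bounds are summable over $j$, and the argument applies on every bounded range of $y$. At $q=0$ only the root cell contributes, and its $\pi_Q$ equals one for $|y|\le1/2$. ∎

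### 3.2 Behavior of descent sequences

Consider a finite or infinite sequence of points $w^k=(y^k,q^k)\in[-M,M]\times\mathbb R^m$, together with numbers $J_k\ge G(w^k)$ and $d_k\ge0$. Suppose that for $k\ge1$,
$$d_k^2\le M(J_{k-1}-J_k),\quad \|w^k-w^{k-1}\|\le d_k,\quad\|\nabla G(w^k)\|\le d_k,\quad J_k-G(w^k)\le d_k^2.\tag{5}$$

**Proposition 3.2.** *Let $j_0$ be sufficiently large, and let $\theta\in(0,2a_{j_0})$ not be a dyadic rational. Assume (5) and*
$$|y^0|<\tfrac12,\qquad\|q^0\|<\ell_{j_0},\qquad J_0<G(-\tfrac12,0).\tag{6}$$
*Then every term satisfies $|y^k|\le2$, $\|q^k\|\le C\ell_{j_0}$ and $J_k-G(w^k)\le2Ka_{j_0}$. If the sequence is infinite, both $1$ and $-1$ are accumulation points of $y^k$.*

*Proof.* **Step 1: the itinerary.** A *state* consists of one cell on each axis. Its *floor* $b(y)$ is the value of $G$ at the centers of these cells, computed with all gates $\chi_{j,i}$ replaced by zero. It is affine in $y$. A *move* replaces a cell $Q^-$ by $Q$. The three numbers $\mu_Q$ in each splitting sum to zero, so a move into a cell $Q$ of level $j$ adds $\mu_Qa_j$ to the slope of the floor.

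We start from the root cells, with slope $-\theta$. Stage $j=j_0,j_0+1,\dots$ starts with a slope in $(-2a_j,0)$ and makes the following moves on the axis that carries level $j$.

1. Move into the next cell of type 1. The slope is now in $(0,2a_j)$.
2. Move into the cell of type 2. The slope is now in $(-a_j,a_j)$, and it is nonzero because $\theta$ is not dyadic.
3. If the slope is positive, move into the cell of type 3.

The stage ends with a slope in $(-2a_{j+1},0)$. To a move into a cell of level $j$ and type $i$ we attach the gate point $t_{j,i}$. By (3), it lies downhill on the current floor from the gate point of the previous move. We show that the sequence follows this itinerary.

**Step 2: the function during one move.** Fix a move into a cell $Q$ of level $j$ and type $i$. Write $a=a_j$, $\ell=\ell_j$ and $\gamma=j^{-3}$. Put $x=y-t_{j,1}$ if $i=1$, and $x=t_{j,i}-y$ otherwise. Then $\chi:=\chi_{j,i}=\omega(x/\gamma)$. Let $b$ and $b^+$ be the floors before and after the move. Their slopes are at most $2a$ in absolute value, and $b$ decreases strictly in $x$.

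The other $m-1$ cells of the state are called *resting*. Their levels are $j-m+1,\dots,j-1$. Let $y_*=-1/2$ for the first move. For later moves, let $y_*$ be the point where $b$ is largest in the window $0\le x\le3\gamma$ of the previous move. Let $x_*<0$ correspond to $y_*$ in the present coordinate. Define
$$A=\{x_*\le x\le3\gamma,\ -2\le u^-\le2\},\qquad B=\{\gamma/4\le x\le3\gamma,\ u^-\ge2,\ u\le1\},$$
where in both sets the resting coordinates lie in their wells. Put $B'=B\cup(A\cap\{x\ge\gamma\})$.

On $A\cup B$, and within distance $o(\ell)$ of it, the order (3) has the following consequences.

- Resting cells have $\pi=1$, and the ramps of their successors are switched off.
- We have $\pi_{Q^-}=1-\chi$. Among the successors of $Q^-$, only $Q$ can have its ramp switched on.
- A ramp that passes over a whole cell of either state belongs to a type 3 cell of level at most $j-m$. It is switched off.
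- For $|x|\le4\gamma$ we have $\pi_Q=1$, and the ramps of the successors of $Q$ are switched off. All cells between $Q^-$ and $Q$ then have $\pi=0$. Such cells occur only if $i=3$.

We next compare the floors. The remaining descent of $T_{Q^-}$ contributes between $0$ and $a^-\le2^ma$ to $b-b^+$. An intervening block contributes $3(K+1)a/(2^m-2)\le(K+1)a/2$. The term $T_Q$ contributes between $(K-4)a$ and $(K+5)a$. Hence
$$(K-4)a\le b-b^+\le(2K-50)a.\tag{7}$$

Write $G-b^+$ as a sum of *heights*, one for each axis, each measured from that axis's contribution to $b^+$. Formula (4) gives the following estimates in the same neighborhood of $A\cup B$.

- **(a)** A resting height is nonnegative. Outside the well it is at least $(K-5)a_{j-1}=(2K-10)a$.
- **(b)** If $u^-\le3$, then $G\ge b+a^-\big((1-\chi)\beta(u^-)-2\big)$. If $u^-\le-2$, then $G\ge b+(K-5)a$. If $x\le0$ and $u^-\le2$, then $G\ge b$.
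- **(c)** The moving height is nonnegative. It is at least $2Ka$ if $u\ge1$, and at least $(K-5)a$ on $B'\cap\{u\le-2\}$.

For the first claim in (c), use (7) and (b) near $A$, with the resting coordinates at their centers. Near $B$, use monotonicity in the moving coordinate.

On $B'$ we also have
$$G-b^+\le C\frac{\ell^2}a\|\nabla_qG\|^2.\tag{8}$$
Indeed, consider a resting well or the well of $Q$, with its local coordinate $u$. There the height is at most $Cau^2$, and its derivative has absolute value at least $a|u|/(C\ell)$. On the remaining part of $B'$, the moving height is at most $Ca$ and all terms on the moving axis are nonincreasing. Its derivative is at most $-a/(C\ell)$. This bound comes from $\tilde\omega(u^-)$ where $u^-\le5/2$, from $\tilde\omega(u)$ where $u\ge-5/2$, and from the ramp of $Q$ in between. For the ramp we use $\chi\ge\omega(1/4)$ and $p-p^-\le C\ell$.

Finally,
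$$0<\|\nabla G\|\le Ca/\ell\quad\text{on }A\cup B.\tag{9}$$
The upper bound follows by summing as in Lemma 3.1. Terms of level below $j-m$ enter only through the slope of the floor. For the lower bound on $A$, a coordinate with local position in $[-2,-1]$ has a negative partial derivative. If there is no such coordinate, then
$$\partial_xG=\partial_xb-\big(a^-\beta(u^-)+a\rho_Q\big)\partial_x\chi<0.$$
On $B$, the gradient $\nabla_qG$ vanishes only at the centers of the new state. There $\partial_yG$ is the nonzero slope of $b^+$.

**Step 3: the sequence makes the move.** Call a time $k_0$ *ready* if $q^{k_0}$ lies in the wells of the current state, $x_*\le x^{k_0}<0$ and $J_{k_0}\le b(y_*)$. By (6), time $0$ is ready for the first move. After a ready time, as long as $|y^k|\le2$,
$$G(w^k)\le J_k\le b(y_*)\le b(y^k)+8a\le b^+(y^k)+(2K-42)a.\tag{10}$$

Suppose that $k>k_0$ and $w^{k-1}\in A\cup B$. By (5), (9), (10) and Lemma 3.1,
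$$\frac{d_k^2}M\le J_{k-1}-G(w^k)\le Ca+C\frac a\ell d_k+\frac{d_k^2}{2M}.$$
Since $a=\ell^{m-1/2}$ and $m\ge3$, this gives $d_k\le C\sqrt a=o(\ell)$. Note also that $\ell=o(\gamma)$.

An infinite sequence cannot remain in the compact set $A\cup B$, since (5) would give $\nabla G(w^k)\to0$, contrary to (9). Suppose that the sequence first leaves at time $k_2+1$.

By (10) and (a)–(c), it cannot leave a resting well, and it cannot pass $u=1$ or $u^-=-2$. Just after any passage from $u^-\le2$ to $u^->2$, estimate (b) gives $(1-\chi)\beta(u^-)\le10$. As $\beta(u^-)\ge K$ there, we get $\chi>1/2$, that is, $x>\gamma/2$. The last part of (b) now excludes an exit through $x=x_*$.

Two exits remain. The sequence passes $x=3\gamma$, or it passes $x=\gamma/4$ from $B\setminus A$, which it last entered with $x>\gamma/2$. In both cases there is $k_1>k_0$ such that
$$w^k\in B'\quad(k_1\le k\le k_2),\qquad|y^{k_2}-y^{k_1}|\ge\gamma/5.\tag{11}$$

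Put $e_k=J_k-\max_{0\le x\le3\gamma}b^+$. We claim that $e_{k_2}\le0$. Otherwise, (5) and (8) give $0<e_k\le\Lambda^2d_k^2$ for $k_1\le k\le k_2$, where $\Lambda=C\ell/\sqrt a$. We use the standard length estimate from [2]. For $k_1\le k<k_2$,
$$d_{k+1}^2\le M(e_k-e_{k+1})\le2M\Lambda d_k\big(\sqrt{e_k}-\sqrt{e_{k+1}}\big).$$
Therefore $2d_{k+1}\le d_k+2M\Lambda(\sqrt{e_k}-\sqrt{e_{k+1}})$. Summing, and using $e_{k_1}\le Ca$, gives
$$\sum_{k_1<k\le k_2}d_k\le d_{k_1}+2M\Lambda\sqrt{e_{k_1}}\le C\ell,$$
which contradicts (11).

Thus $e_{k_2}\le0$, and so $G-b^+\le6\gamma a$ at $w^{k_2}$. By (c), the moving coordinate lies in the well of $Q$. Hence $k_2$ is ready for the next move.

By induction, every term lies in the set $A\cup B$ of some move and satisfies (10). This gives the stated bounds. An infinite sequence completes every stage, so it comes within $3j^{-3}$ of both $t_{j,1}$ and $t_{j,2}$ for every $j\ge j_0$. ∎

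## 4 Nonconvergence of the PnP-PBCD Method

Let $r\ge4$ and $m=(r-1)(r-2)/2$, so that $m-1=r(r-3)/2$. Fix $L\in(0,1)$ and a rank-$r$ image $O_0$ whose nonzero singular values are not all equal. Let $\sigma(O)$ be the sum of the $r$ largest squared singular values of $O$.

### 4.1 The denoiser

We perturb the linear denoiser $z\mapsto\kappa z$. The shrinkage factor will play the role of $y$, and rotation angles will play the role of $q$.

Choose an orthonormal basis $\bar E$ of the column space of $O_0$ such that the rows $\bar u_n$ of $\bar U=\bar E^\top O_0$ satisfy
$$\langle\bar u_1,\bar u_l\rangle\ne0\qquad(l=2,\dots,r).\tag{12}$$
To do so, take a first basis vector $e$ that is not an eigenvector of $O_0O_0^\top$. Complete it by vectors none of which is orthogonal to $O_0O_0^\top e$.

Put $\rho_0=\min\{\tau\psi(1)/\delta,1/2\}$. Since $\psi(t)\ge\psi(1)\min\{t,1\}$, the first update in (1) satisfies
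$$S^k=0\ \text{ and }\ \|O-E^kZ^k\|<\rho_0\quad\Longrightarrow\quad S^{k+1}=0.\tag{13}$$
Choose $\bar\kappa\in(3/4,1)$ so close to one that
$$(1-\bar\kappa)\|O_0\|<\rho_0,\qquad\mu:=\frac\delta\lambda\Big(\frac1{\bar\kappa}-1\Big)\le\frac L2.$$
Let $\bar Z=\bar\kappa\bar U$, and choose vectors $z_l^*$ with $\langle\bar z_n,z_l^*\rangle=1$ for $n=l$ and $0$ otherwise. We use the $m$ coordinates
$$q_{nl}=\langle z_n,z_l^*\rangle,\qquad2\le n<l\le r.$$
Write $q_n(z_n)$ for those with first index $n$. The lists $q_1$ and $q_r$ are empty.

Let $f_n(\kappa,q_n)$ be $C^{m-1}$ functions, to be chosen later. Let $\|f\|$ be the largest of their $C^2$ norms over $1/2\le\kappa\le2$. For a large number $c$, put $c_1=(r-1)c$ and $c_2=\dots=c_r=-c$, and define
$$h_n(z,\kappa)=\frac{\|z\|^2}\kappa+\|\bar u_n\|^2\kappa+c_n(\kappa-\bar\kappa)^2+f_n(\kappa,q_n(z)).$$
Let $H_1(z)$ be the minimum of $h_1(z,\cdot)$ on $[1/2,2]$. For $n\ge2$, let $H_n(z)$ be the maximum of $h_n(z,\cdot)$ there. Denote the optimizers by $\kappa_n(z)$.

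Take smooth cutoffs $\zeta_n$, supported in disjoint balls and equal to one near $\bar z_n$. Define a single prior $\phi$, used for all eigenimages, by
$$\frac{2\lambda}\delta\phi(z)=1+\Big(\frac1{\bar\kappa}-1\Big)\|z\|^2+\sum_{n=1}^r\zeta_n(z)\Big(H_n(z)-\frac{\|z\|^2}{\bar\kappa}-\|\bar u_n\|^2\bar\kappa\Big).\tag{14}$$

**Lemma 4.1.** *If $c$ is large and $\|f\|$ is small, then $\phi$ is strongly convex. Moreover, $\operatorname{prox}_\phi=\mathrm{Id}-\nabla g$ is an admissible $C^{m-1}$ denoiser, with $g$ strongly convex and $\nabla g$ being $L$-Lipschitz.*

*Proof.* On the chosen balls, $h_1$ is strongly convex in $\kappa$, and the other $h_n$ are strongly concave, with modulus of order $c$. Hence $\kappa_n$ is unique, interior and of class $C^{m-2}$. Both $\kappa_n-\bar\kappa$ and $\nabla\kappa_n$ are $O(1/c)$.

Since $\nabla H_n(z)=\nabla_zh_n(z,\kappa_n(z))$, we have $H_n\in C^{m-1}$. The sum in (14) has $C^2$ norm $O(1/c+\|f\|)$. Thus $\phi>0$ and $\frac\mu2I\preceq\nabla^2\phi\preceq2\mu I$. The Moreau envelope $g$ of $\phi$ satisfies $\nabla g=\mathrm{Id}-(\mathrm{Id}+\nabla\phi)^{-1}$ and has the stated properties. ∎

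We now fix $c$. The constants below are uniform over small $\|f\|$ and small $\|O-O_0\|$.

### 4.2 Reduction to the bisection

Write $v=(Z,E)$, $\bar v=(\bar Z,\bar E)$, $U=E^\top O$, $\kappa_n=\kappa_n(z_n)$ and $\kappa=\kappa_1$. Near $\bar v$, the function $\frac2\delta F(Z,E,0)$ differs by a constant from
$$J(v)=\sum_nH_n(z_n)-2\langle U,Z\rangle.$$
We have $\sum_nc_n=0$ and $\sum_n\|\bar u_n\|^2=\sigma(O_0)$. Completing the square gives $J=\mathcal G(\kappa,q)+R$, where
$$\begin{aligned}
\mathcal G(\kappa,q)&=\sum_nf_n(\kappa,q_n)-\big(\sigma(O)-\sigma(O_0)\big)\kappa,\\
R&=\sum_{n\ge2}\big(H_n(z_n)-h_n(z_n,\kappa)\big)+\frac{\|Z-\kappa U\|^2}\kappa+\kappa\big(\sigma(O)-\|U\|^2\big).
\end{aligned}\tag{15}$$
Every term of $R$ is nonnegative. The image enters $\mathcal G$ only through the number $\sigma(O)$.

**Lemma 4.2.** *Let $\mathcal N$ be a sufficiently small compact neighborhood of $\bar v$.*

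*(i) If $\|f\|$ and $\|O-O_0\|$ are small, then on $\mathcal N$,*
$$R\le C\|\operatorname{grad}J\|^2,\qquad\|\nabla\mathcal G(\kappa,q)\|\le C\|\operatorname{grad}J\|.$$

*(ii) If $f=0$ and $O=O_0$, then $\bar v$ is the only point of $\mathcal N$ with $R=0$, $\kappa=\bar\kappa$ and $q=0$.*

*Proof.* (i) Put $\epsilon=\|\operatorname{grad}J(v)\|$, and let $u_n$ be the rows of $U$. Let $\xi_{nl}=\partial f_n/\partial q_{nl}$ at $(\kappa_n,q_n)$, with $\xi_{1l}=0$. The gradients in $Z$ and $E$ give
$$u_n=\frac{z_n}{\kappa_n}+\frac12\sum_{l>n}\xi_{nl}z_l^*+O(\epsilon),\qquad UZ^\top-ZU^\top=O(\epsilon),\qquad(I-EE^\top)OZ^\top=O(\epsilon).$$
Substitute the first relation into the second. This gives $r(r-1)/2$ linear equations, with right-hand sides $O(\epsilon)$. The unknowns are the $r-1$ numbers $1/\kappa_1-1/\kappa_l$ and the $m$ numbers $\xi_{nl}$. The coefficients depend only on $Z$, and at $\bar Z$ the left-hand sides are
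$$\Big(\frac1{\kappa_n}-\frac1{\kappa_l}\Big)\langle\bar z_n,\bar z_l\rangle+\frac12\xi_{nl},\qquad1\le n<l\le r.$$
By (12), this system is triangular and invertible. It remains uniformly invertible near $\bar Z$. Therefore $\kappa_n-\kappa$, $\xi$ and $Z-\kappa U$ are $O(\epsilon)$.

It follows that $(I-EE^\top)OO^\top E=O(\epsilon)$. The function $\|E^\top O\|^2$ has a nondegenerate maximum on the Grassmannian at the dominant subspace, uniformly for $O$ near $O_0$. Hence $\sigma(O)-\|U\|^2=O(\epsilon^2)$. Also $H_n(z_n)-h_n(z_n,\kappa)=O(|\kappa_n-\kappa|^2)$. Thus $R=O(\epsilon^2)$.

Finally, $\nabla_q\mathcal G=\xi+O(\epsilon)=O(\epsilon)$. Since $\partial_\kappa h_n(z_n,\kappa_n)=0$, we also have
$$\partial_\kappa\mathcal G=\sum_n\partial_\kappa h_n(z_n,\kappa)+\frac{\|Z\|^2}{\kappa^2}-\sigma(O)=O(\epsilon).$$

(ii) The conditions force $E=\bar EW^\top$ and $Z=W\bar Z$ for an orthogonal matrix $W$ near $I_r$. They also force $\kappa_n=\bar\kappa$, which means $\|z_n\|=\|\bar z_n\|$. Moreover $W_{nl}=q_{nl}=0$ for $2\le n<l$.

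It suffices to show that the map $W\mapsto\big((\|z_n\|^2)_{n\ge2},(W_{nl})_{2\le n<l}\big)$ has an injective differential at $I_r$. A skew matrix $\dot W$ in its kernel has $\dot W_{nl}=0$ for $n,l\ge2$. It then satisfies $\dot W_{n1}\langle\bar z_1,\bar z_n\rangle=0$ for $n\ge2$, so $\dot W=0$ by (12). ∎

### 4.3 The counterexample

**Theorem 4.3.** *Let $r\ge4$ and $L\in(0,1)$, and let $O_0$ be a rank-$r$ image whose nonzero singular values are not all equal. Fix any of the four penalties, any $\delta,\tau,\lambda,\alpha_E>0$ and any $\alpha_S,\alpha_Z\ge0$. There exist*

- *an admissible $C^{r(r-3)/2}$ denoiser, with $g$ and $\phi$ strongly convex and $\nabla g$ being $L$-Lipschitz,*
- *an open neighborhood $\mathcal U$ of $O_0$ and a countable set $\Delta\subset\mathbb R$,*
- *a nonempty open set $\mathcal V$ of pairs $(Z,E)$,*

*with the following property. If $O\in\mathcal U$, $\sigma(O)\notin\Delta$, $(Z^0,E^0)\in\mathcal V$ and $S^0=0$, then the iteration (1) has $S^k=0$ for all $k$, and $\|E^kZ^k\|$ does not converge. In particular, the background fails to converge for almost every $O\in\mathcal U$.*

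*Proof.* Take $\mathcal N$ as in Lemma 4.2, so small that $\|O-EZ\|<\rho_0$ on it for $O$ near $O_0$. By (13), $S$ stays zero while $v^k\in\mathcal N$.

The update of $E$ is then the polar factor of $\alpha_EE^k+\delta O(Z^k)^\top$. At $(\bar v,O_0)$ this matrix is $\bar E(\alpha_EI+\delta\bar\kappa\bar U\bar U^\top)$, which has full rank and polar factor $\bar E$. The update of $Z$ minimizes a $\delta$-strongly convex function. Hence one iteration depends continuously on $(v,O,f)$ at $(\bar v,O_0,0)$, where it fixes $\bar v$. So there is a neighborhood $\mathcal N'\subset\mathcal N$ of $\bar v$ that one iteration maps into $\mathcal N$ whenever $\|f\|$ and $\|O-O_0\|$ are small.

By Lemma 4.2(ii) and compactness, there is $\eta>0$ such that, if $\|f\|\le\eta$ and $\|O-O_0\|\le\eta$, all the preceding statements apply and
$$v\in\mathcal N,\quad R\le\eta,\quad|\kappa-\bar\kappa|\le2\eta,\quad\|q\|\le\eta\quad\Longrightarrow\quad v\in\mathcal N'.\tag{16}$$

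Put $y=(\kappa-\bar\kappa)/\eta$. While the iterates lie in $\mathcal N$, the minimality in (1), the condition $\alpha_E>0$ and strong convexity in $Z$ give
$$\|v^k-v^{k-1}\|^2\le C\big(J(v^{k-1})-J(v^k)\big).$$
The first-order conditions of the last two updates give
$$\|\operatorname{grad}J(v^k)\|\le C\|v^k-v^{k-1}\|.$$
Let $d_k$ be a large fixed multiple of $\|v^k-v^{k-1}\|$, and let $J_k=J(v^k)$. By Lemma 4.2(i), the points $(y^k,q^k)$ satisfy (5) for $\mathcal G$, viewed as a function of $(y,q)$. The constant $M\ge2/\eta$ can be chosen independently of $f$.

Now take the functions of section 3, indexed by the pairs $2\le n<l\le r$. With $a=a_{j_0}$, set
$$f_1=-ay,\qquad f_n=\sum_{l>n}T_{nl}(y,q_{nl})\quad(n\ge2).$$
For large $j_0$, Lemma 3.1 gives $\|f\|\le\eta$. Up to a constant, which we also remove from $J$, the function $\mathcal G$ is (2) with
$$\theta=a+\eta\big(\sigma(O)-\sigma(O_0)\big).$$
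Let $\Delta$ be the set of values of $\sigma(O)$ for which $\theta$ is dyadic.

At $v=\bar v$ and $O=O_0$ we have $q=0$ and $\theta=a$. By Lemma 3.1, $\kappa_n=\bar\kappa$ for $n\ge2$, while $\kappa_1=\bar\kappa+O(a)$. Hence $y=O(a)$ and $R=O(a^2)$. For large $j_0$,
$$J(\bar v)=G(0,0)+O(a^2)<G(0,0)+a/2=G(-\tfrac12,0).$$
Thus (6) holds, and $0<\theta<2a$. These strict inequalities persist on a product $\mathcal V\times\mathcal U$ of small open neighborhoods of $\bar v$ and $O_0$.

Let $\sigma(O)\notin\Delta$, and suppose that $v^0,\dots,v^k\in\mathcal N$. For large $j_0$, Proposition 3.2 gives the hypotheses of (16) at $v^k$. Then $v^k\in\mathcal N'$, and so $v^{k+1}\in\mathcal N$. By induction the whole sequence stays in $\mathcal N$. Proposition 3.2 now shows that $\kappa^k$ accumulates at both $\bar\kappa\pm\eta$.

Since $d_k\to0$, we have $R(v^k)\to0$. By (15),
$$\|E^kZ^k\|=\|Z^k\|=\kappa^k\sqrt{\sigma(O)}+o(1),$$
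which does not converge. Finally, each ray from the origin meets $\{\sigma\in\Delta\}$ in a countable set, so this set is null. ∎

If $O$ is $O_0$ plus white Gaussian noise, the failure has positive probability at every positive noise level. Its probability tends to one as the noise level tends to zero.

**Corollary 4.4.** *In the setting of Theorem 4.3, let $\psi$ be MCP or SCAD. Append to $O_0$ any $r$ pixels with sufficiently large norms. There are denoisers as in Theorem 4.3, one for each eigenimage, and an initial point such that neither $E^kZ^k$ nor $S^k$ converges for almost every image near the enlarged one.*

*Proof.* Mark the new columns by primes. Let $\iota_n$ be the $n$-th row of $I_r$, and use the priors $\phi(z)+\frac\mu2\|z'-\iota_n\|^2$. Extend $v$ by $(Z',S')$, and extend $\bar v$ by $(I_r,O_0'-\bar E)$.

The penalty is bounded, and it is constant for large arguments. So near $\bar v$ the update of $S'$ is the minimizer of its quadratic part. The new pixels add a constant to $F$, together with
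$$R'=\frac\delta2\|EZ'+S'-O'\|^2+\frac{\lambda\mu}2\|Z'-I_r\|^2\ge0.$$
Both $R'$ and $\|\nabla_ER'\|^2$ are at most $C\|\nabla_{Z',S'}F\|^2$. Also, $R'=0$ determines $(Z',S')$ from $E$. Hence Lemma 4.2 holds with $R+\frac2\delta R'$ in place of $R$.

The added subproblems are strongly convex quadratics. They preserve the continuity of the iteration, the fixed point $\bar v$ and the two descent inequalities. The proof of Theorem 4.3 therefore applies from the initial point $\bar v$. It shows that the background does not converge and that $R'\to0$. Thus $(S')^k=O'-E^k+o(1)$.

If $E^k$ converged, then so would $Z^k$, because $\nabla_ZF\to0$ and $F$ is strongly convex in $Z$. Hence neither $E^k$ nor $(S')^k$ converges. ∎

## 5 Convergence Analysis for Smoother Denoisers

In this section, $\psi$ is the relaxed $\ell_p$ penalty, $N\ge n_3\ge r$ and $m_0=r(r-1)/2$. The denoisers are admissible $C^s$ denoisers, with $s\ge2$ and $s>m_0$.

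### 5.1 First-order optimality condition

Write $v=(Z,E,S)$, $Y=EZ+S$ and $X=O-Y$. We call $v$ *critical* for $O$ if the gradient of $F$ with respect to $Z$, $E$ and the nonzero columns of $S$ vanishes. This implies
$$\delta E^\top X=\nabla\Phi(Z),\qquad(I-EE^\top)XZ^\top=0,\tag{17}$$
$$\delta X_i=\tau\psi'(\|S_i\|)\frac{S_i}{\|S_i\|}\quad\text{whenever }S_i\ne0.\tag{18}$$
Since $\psi'>0$ and $\psi''<0$, equation (18) determines a nonzero $S_i$ as a smooth function of $X_i$.

We divide the critical pairs $(v,O)$ into countably many compact *pieces*. A piece fixes the set of nonzero columns of $S$, the rank $\nu$ of $Z$ and an integer $M$. It requires $\|(v,O)\|\le M$. It also requires the nonzero column norms of $S$ and the nonzero singular values of $Z$ to be at least $1/M$.

**Lemma 5.1.** *For $0<\ell<1$, a piece $\Sigma$ can be covered by $C\ell^{-(n_3N+m_0)}$ balls of radius $\ell$, where $C$ does not depend on $\ell$.*

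*Proof.* Consider the triples $(Z,E,X)$ that satisfy (17), with $Z$ of rank $\nu$. The component $E^\top X$ is a $C^1$ function of $Z$. The component $(I-EE^\top)X$ ranges over a space of dimension $(n_3-r)(N-\nu)$ that depends smoothly on $(Z,E)$. The triples thus form a $C^1$ manifold of dimension
$$\nu(r+N-\nu)+(n_3-r)r+m_0+(n_3-r)(N-\nu)=n_3N+m_0-(r-\nu)(N-n_3+r-\nu).$$
This is at most $n_3N+m_0$. By (18) and $O=X+EZ+S$, the piece is a Lipschitz image of a compact subset of this manifold. ∎

### 5.2 Almost sure convergence

We use the following result of Yomdin [18]; see also [19, Chapter 1]. Consider a real polynomial of degree at most $s$ on a ball of radius $\ell$ in $\mathbb R^d$. Its values at the points where its gradient has norm at most $\gamma$ can be covered by $C(d,s)$ intervals of length $\gamma\ell$.

Apply this to a Taylor polynomial, with $\gamma=C\ell^{s-1}$. It follows that the critical values of a $C^s$ function on such a ball can be covered by $C$ intervals of length $\ell^s$. Here $C$ depends only on $d$, $s$ and the $C^s$ norm.

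**Proposition 5.2.** *For almost every $O$, the matrix $Y$ is constant on each connected set of critical points on which $F$ is constant.*

*Proof.* Fix one entry $y(v)$ of $Y$. Let $\theta$ be the corresponding entry of $O$, and let $O'$ consist of the other entries. We can write
$$F(v)-\tfrac\delta2\|O\|^2=P(v,O')-\delta\theta\,y(v).$$
Suppose that this function equals a constant $b$ on a connected set of critical points, and that $y$ is not constant there. Then the compact sets
$$\{y(v):(v,O)\in\Sigma,\ P(v,O')=b+\delta\theta\,y(v)\}\tag{19}$$
cover a nondegenerate interval as $\Sigma$ ranges over the pieces. By Baire's theorem, one of them contains a nondegenerate closed interval $I$ with rational endpoints.

Fix $\Sigma$ and $I$. Let $\mathcal B$ be the set of $O$ for which (19) contains $I$ for some $b$. This set is compact because $\Sigma$ is. It suffices to prove that its Lebesgue measure $|\mathcal B|$ is zero. For small $\ell$, put $h=\ell^s$ and
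$$\mathcal K=\{(O',y(v),t):(v,O)\in\Sigma,\ |t-P(v,O')|\le h\}\subset\mathbb R^{n_3N+1}.$$

*Upper bound for $|\mathcal K|$.* Consider one ball from Lemma 5.1. On it, $(O',y(v))$ ranges over a set of measure at most $C\ell^{n_3N}$. Fix a value $(O',\bar y)$. The corresponding pairs $(v,\theta)$ are critical points of
$$(v,\theta)\longmapsto P(v,O')-\delta\theta\,\big(y(v)-\bar y\big),$$
with critical value $P(v,O')$. Here the variables are $Z$, a local chart for $E$, the nonzero columns of $S$, and $\theta$. In these variables the function has uniformly bounded $C^s$ norm. By Yomdin's result, $t$ ranges over a set of measure at most $Ch$. Summing over the balls gives
$$|\mathcal K|\le C\ell^{s-m_0}.\tag{20}$$

*Lower bound for $|\mathcal K|$.* We follow Córdoba [5]. Fix $O'$ with a nonempty slice $\mathcal B_{O'}$. Choose $h$-separated points $\theta_1,\dots,\theta_n$ in this slice, with $n\ge|\mathcal B_{O'}|/(2h)$. The slice $\mathcal K_{O'}$ contains strips
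$$\mathcal T_i=\{(y,t):y\in I,\ |t-b_i-\delta\theta_iy|\le h\}.$$
Each has area $2h|I|$, and $|\mathcal T_i\cap\mathcal T_j|\le Ch^2/|\theta_i-\theta_j|$ for $i\ne j$. Since $n\le C/h$, the Cauchy–Schwarz inequality gives
$$|\mathcal K_{O'}|\ge\frac{\big(\sum_i|\mathcal T_i|\big)^2}{\sum_{i,j}|\mathcal T_i\cap\mathcal T_j|}\ge\frac{(nh)^2}{Cnh\log(1/h)}\ge\frac{|\mathcal B_{O'}|}{C\log(1/h)}.$$

Integrating over $O'$ and using (20), we obtain $|\mathcal B|\le C\ell^{s-m_0}\log(1/\ell)$. This tends to zero with $\ell$. ∎

**Theorem 5.3.** *Let $\psi$ be the relaxed $\ell_p$ penalty, let $N\ge n_3\ge r$, and let $\alpha_S,\alpha_E,\alpha_Z>0$. Use admissible $C^s$ denoisers with $s\ge2$ and $s>r(r-1)/2$. Then for almost every $O$, both $E^kZ^k$ and $S^k$ converge along every sequence generated by (1).*

*Proof.* We first recall the argument for subsequence convergence; compare [11, Theorems 4.3 and 4.5]. The function $F$ is continuous and coercive. Each iteration decreases it by at least a fixed multiple of $\|v^{k+1}-v^k\|^2$. Hence the sequence is bounded and its steps tend to zero. Its set $\Omega$ of accumulation points is therefore connected, and $F$ is constant on $\Omega$. Passing to the limit in (1) shows that each block of a point of $\Omega$ minimizes its own proximal subproblem. So all points of $\Omega$ are critical.

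For almost every $O$, Proposition 5.2 shows that $Y$, and hence $X$, is constant on $\Omega$. By (18), each $S_i$ takes at most two values on $\Omega$. Since $\Omega$ is connected, $S$ is constant on it, and so is $EZ=Y-S$. ∎

**Corollary 5.4.** *Let $r\ge4$, with the penalty, dimensions and parameters of Theorem 5.3. Let $s^*$ be the least integer $s\ge2$ for which the conclusion of that theorem holds for all admissible $C^s$ denoisers. Then*
$$\frac{r(r-3)}2+1\le s^*\le\frac{r(r-1)}2+1.$$

*Proof.* Combine Theorems 4.3 and 5.3. ∎

**Remark 5.5.** Suppose that $E$ is kept fixed. The pairs $(Z,X)$ that satisfy the first equation in (17) form a $C^1$ manifold of dimension $n_3N$. The proofs of this section then apply with $m_0=0$. Thus, in the setting of Theorem 5.3 but with a fixed basis, $C^2$ denoisers suffice at every rank.

## 6 Conclusions

For $r\ge4$, the subsequence convergence of PnP-PBCD cannot be improved to convergence under the hypotheses of [11]. This remains so if the prior is strongly convex and a null set of images is discarded. In the setting of Theorem 5.3, learning the basis raises the smoothness needed for almost sure convergence from $C^2$ to order $r^2/2$.

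The example concerns what smoothness and noise can guarantee. Its denoiser and initial point are adapted to the clean image, and it does not apply to definable networks, which are covered by KL theory. We have not determined the exact value of $s^*$, or whether $C^2$ suffices for $r=3$. We also leave open whether the anomalies themselves can oscillate on a set of images of positive measure for the relaxed $\ell_p$ penalty.
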